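\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{cite}
\usepackage{url}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hconv}{hconv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dall}{\mathcal{D}}
\newcommand{\Dper}{\mathcal{D}_{\mathrm{per}}}
\newcommand{\Dti}{\mathcal{D}_{\mathrm{ti}}}

\title{\LARGE \bf Exactness of Scaled Relative Graph Stability Tests: A Causal Interpolation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
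\pagestyle{empty}

\begin{abstract}
Separation of scaled relative graphs (SRGs) is a sufficient condition for the incremental stability of a feedback loop.
This paper proves a converse.
The plant is any square time-invariant system with summable fading memory, possibly nonlinear.
The uncertainty is any causal Lipschitz operator whose SRG closure lies in a given open, conjugate-symmetric, star-shaped region.
In continuous time, and in discrete time with an even number of channels, the loop is robustly incrementally stable if and only if the region avoids the inverted SRG closure of the plant. The worst-case gain is then the reciprocal of the distance between the two sets.
In discrete time with an odd number of channels, the same statements hold for the part of the region that is joined to the real axis by hyperbolic geodesics inside it, and this correction cannot be omitted.
The destabilizing operator has finite memory and can be chosen linear and periodic or, in discrete time, nonlinear and time-invariant.
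For discrete-time block-diagonal uncertainty with compact, star-shaped, hyperbolically convex SRG bounds, constant multipliers exactly characterize uniform stability on a neighborhood of the bounds.
\end{abstract}

\section{Introduction}

Scaled relative graphs (SRGs) originate in the work of Ryu, Hannah, and Yin~\cite{ryu} on fixed-point iterations.
Chaffey, Forni, and Sepulchre~\cite{chaffey} turned them into a stability test: a loop of two stable systems is incrementally stable if the inverted SRG of one stays away from the SRG of the other as the latter is scaled down to zero.
Later work refined the homotopy argument~\cite{homotopy} and covered hard SRGs and unbounded systems~\cite{softhard,unbounded}.
For linear operators, the SRG can be computed from numerical ranges~\cite{pates} or from gain bounds~\cite{nauta}.
Shi and Ruiz~\cite{shi} showed that the SRG closure of a stable discrete-time linear time-invariant (LTI) system is the hyperbolic convex hull of its frequency-wise SRGs, and they gave a plant for which the hull is strictly larger than the union.
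The test can therefore fail although no single frequency violates it.
We ask whether such a failure, or any failure of the test, is evidence of instability.

Converse results are known in two settings.
In the first, each uncertain block obeys one quadratic constraint.
Shamma~\cite{shamma} and Megretski~\cite{megretski} proved that scaled small-gain conditions are necessary for time-varying uncertainty, and Shamma and Zhao~\cite{shammazhao} treated the small-gain condition for nonlinear plants with fading memory.
Converse passivity and integral quadratic constraint theorems for linear plants appear in~\cite{khongschaft,khongkao}.
In the second setting, the problem is posed at a single frequency.
Zhang et al.~\cite{zhang} determined when SRG separation is exact for robust nonsingularity of matrices, and Yang, Chen, and Qiu~\cite{yang} obtained exact conditions for LTI uncertainty with mixed gain and phase bounds.
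We are not aware of an earlier converse of the operator SRG test for general regions, even for LTI plants.

The obstacle is causality.
The lossless S-procedure~\cite{megretskitreil} produces offending pairs of signals.
It does not produce a causal operator that maps one signal to the other and obeys several constraints on all other inputs.
Such an operator need not exist: a causal, skew-symmetric, scalar discrete-time operator is zero.
We show that an arbitrarily small enlargement of the region removes this obstacle, apart from one condition that depends on the parity of the number of channels.
The starting point is the observation in~\cite{shi} that points of the hull are approached by long truncated sums of sinusoids.
We use periodic signals in their place and interpolate them by a causal operator whose lifted transfer function stays close to a path of normal matrices.

Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for robust incremental stability, together with the exact worst-case gain.
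It applies to every square discrete-time plant that is time-invariant with summable fading memory, and to every open star-shaped uncertainty region.
With an even number of channels, the condition is SRG separation.
With an odd number, it is a separation condition that can be strictly weaker.
Theorem~\ref{thm:blocks} treats block-diagonal uncertainty with hyperbolically convex bounds, and Theorem~\ref{thm:ct} shows that the parity effect is absent in continuous time.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} proves the discrete-time theorem, and Section~\ref{sec:ext} proves its two extensions.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The imaginary unit is $j$, and $\cl$ and $\dist$ denote closure and Euclidean distance.
We write $|\cdot|$ for the Euclidean norm of a signal value, $\|\cdot\|$ for signal and operator norms, and $\Lip$ for the Lipschitz constant.
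A subset of $\mathbb{C}$ is \emph{symmetric} if it is invariant under conjugation.
A \emph{region} is a nonempty open symmetric set, which need not be connected or bounded.
A set $\Omega$ is \emph{star-shaped} if $\tau\Omega\subseteq\Omega$ for $0<\tau\le1$.
A \emph{complex structure} on a real Hilbert space is an operator $J$ with $J^\top=-J$ and $J^2=-I$.
For real $\alpha,\beta$, the operator $\alpha I+\beta J$ is $|\alpha+j\beta|$ times an orthogonal operator.

\subsection{Signal Spaces and Systems}
Let $\ell_2^+$ be the real Hilbert space of square-summable sequences $(u_t)_{t\ge0}$ in $\R^m$.
A \emph{system} is a causal Lipschitz map of $\ell_2^+$ into itself that sends $0$ to $0$.
It is \emph{time-invariant} if it commutes with the right shift, and \emph{periodic} if it commutes with some positive power of the shift.
It has \emph{memory} $N$ if its output at time $t$ depends only on the input on $[t-N,t]$.
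A periodic system with finite memory also acts on arbitrary two-sided sequences.

A \emph{plant} is a time-invariant system $P\neq0$ with summable fading memory. This means that there are $g_k\ge0$ with $\sum_k g_k<\infty$ and
\begin{align}
    |(Pu)_t-(Pu')_t|\le\sum_{k=0}^{t}g_k\,|u_{t-k}-u'_{t-k}| \label{eq:fading}
\end{align}
for all $u,u',t$.
Schur-stable LTI systems satisfy~\eqref{eq:fading}.
So do globally Lipschitz state-space models, at rest at the origin, whose state map is a uniform contraction in the state.
We write $\delta u=u-u'$ and $\delta y=Pu-Pu'$, and similarly for other signals.

The feedback loop of $P$ and a system $\Delta$ is described by
\begin{align*}
    \mathcal{L}(u,v):=(u-\Delta v,\ v-Pu)=(r_1,r_2).
\end{align*}
It is \emph{stable} if $\mathcal{L}$ has a causal Lipschitz inverse on $\ell_2^+\times\ell_2^+$.
Thus, stability always means incremental stability with respect to both external inputs.
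The \emph{gain} $\gamma(P,\Delta)$ of a stable loop is the smallest $\gamma$ such that $\|\delta v\|\le\gamma\|\delta r_1\|$ whenever $\delta r_2=0$.

\subsection{Scaled Relative Graphs}
For vectors $v\ne0$ and $w$ in a real Hilbert space of dimension at least two, write
\begin{align}
    w=\alpha v+\beta v^\perp,\quad \langle v,v^\perp\rangle=0,\quad \|v^\perp\|=\|v\|, \label{eq:split}
\end{align}
with $\beta\ge0$, and set $\zeta(v,w):=\alpha+j\beta$.
This number has modulus $\|w\|/\|v\|$, and its argument is the angle between $v$ and $w$.
It follows from~\eqref{eq:split} that, for $c\in\R$,
\begin{align}
    |\zeta(v,w)-c|&=\|w-cv\|/\|v\|, \label{eq:shift}\\
    |\zeta(v,w)-\zeta(v,w')|&\le\|w-w'\|/\|v\|. \label{eq:lip}
\end{align}
The set $\SRG(T)$ consists of the points $\zeta(v-v',Tv-Tv')$ with $v\ne v'$, and their conjugates.
The inverted SRG closure of $P$ is
\begin{align*}
    \mathcal{S}_P:=\{1/z: z\in\cl\SRG(P),\ z\neq0\}.
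\end{align*}
It is closed and does not contain $0$.
The points $\zeta(\delta y,\delta u)$ with $\delta y\ne0$ are dense in its upper half.

For a region $\Omega$, let $\Dall(\Omega)$ be the set of all systems $\Delta$ with $\cl\SRG(\Delta)\subset\Omega$.
Let $\Dper(\Omega)$ consist of its linear periodic members with finite memory, and $\Dti(\Omega)$ of its time-invariant members with finite memory.

\subsection{The Beltrami--Klein Map and Hyperbolic Convexity}
A symmetric set $K$ is \emph{h-convex} if its image under the Beltrami--Klein map~\cite{pates}
\begin{align*}
    f_{bk}(z)=\frac{|z|^2-1-2j\,\Re(z)}{1+|z|^2}
\end{align*}
is convex.
Equivalently, the set
\begin{align*}
    \cone(K):=\{\rho\,(1,\Re(z),|z|^2):\rho\ge0,\ z\in K\}
\end{align*}
is convex, since $f_{bk}(K)$ is an affine copy of a cross-section of it.
This cone is related to signals by
\begin{align}
    \Gamma(v,w)&:=(\|v\|^2,\langle v,w\rangle,\|w\|^2)\nonumber\\
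    &\phantom{:}=\|v\|^2\,(1,\Re(z),|z|^2),\qquad z=\zeta(v,w). \label{eq:gram}
\end{align}
Let $\hconv K$ be the smallest symmetric h-convex set containing $K$.
For real $c$, the set $\hconv\{z,c\}$ consists of the geodesic from $c$ to $z$ and its mirror image, and it depends continuously on $z$ and $c$.

Brickman~\cite{brickman} proved that two quadratic forms on a real space of dimension at least three map the unit sphere onto a convex subset of $\R^2$.
Applied on three-dimensional subspaces, this shows that every linear system has an h-convex SRG; see also~\cite{pates}.

Finally, let $K$ be compact and h-convex.
For $c\in\R$, let $r_c$ and $R_c$ be the minimum and maximum of $|z-c|$ on $K$.
Then $K$ is the intersection of the annuli $r_c\le|z-c|\le R_c$~\cite{nauta}.
Indeed, a point outside $K$ is strictly separated from $K$ by a linear function of $(\Re(z),|z|^2)$, whose second coefficient may be taken nonzero.
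By compactness, if a region $\Omega$ contains $K$, there are a finite nonempty $\mathcal{C}\subset\R$ and an $\varepsilon>0$ such that
\begin{align}
    \bigcap_{c\in\mathcal{C}}\{z: r_c-\varepsilon\le|z-c|\le R_c+\varepsilon\}\subset\Omega. \label{eq:annuli}
\end{align}
We take $\varepsilon$ smaller than each positive $r_c$ with $c\in\mathcal{C}$.

\section{Exact SRG Tests in Discrete Time}\label{sec:main}

\begin{definition}
    The \emph{causal part} $\Omega_m$ of a region $\Omega$ is $\Omega$ itself if the number of channels $m$ is even.
    If $m$ is odd, it is
    \begin{align*}
        \Omega_m:=\{z:\hconv\{z,c\}\subset\Omega\text{ for some }c\in\R\}.
    \end{align*}
\end{definition}

The set $\Omega_m$ is open, and it is star-shaped if $\Omega$ is, because dilations preserve geodesics.
If $\Omega$ is h-convex and meets the real axis, then $\Omega_m=\Omega$ for all $m$.

\begin{theorem}\label{thm:main}
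    Let $P$ be a plant with $m$ channels, and let $\Omega$ be a star-shaped region with $\Omega_m\neq\emptyset$.
    The following statements are equivalent.
    \begin{enumerate}
        \item[(i)] $\mathcal{S}_P\cap\Omega_m=\emptyset$.
        \item[(ii)] The loop is stable for every $\Delta\in\Dall(\Omega)$.
        \item[(iii)] The loop is stable for every $\Delta\in\Dper(\Omega)$.
        \item[(iv)] The loop is stable for every $\Delta\in\Dti(\Omega)$.
    \end{enumerate}
    If they hold, then over each of the three classes
    \begin{align}
        \sup_\Delta\gamma(P,\Delta)=\frac{1}{\dist(\mathcal{S}_P,\Omega_m)}, \label{eq:gain}
    \end{align}
    where $1/0=\infty$.
    Each of (ii)--(iv) implies (i) even if $\Omega$ is not star-shaped.
\end{theorem}

The proof is given in Section~\ref{sec:proof}, after five lemmas.
Norms, inner products, and $\zeta$ for periodic sequences are computed over one common period.

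\subsection{Causal Interpolation}

\begin{lemma}\label{lem:linear}
    Let $\Omega$ be a region, and let $v\neq0$ and $w$ be $p$-periodic two-sided sequences with $\zeta(v,w)\in\Omega_m$.
    Then some $A\in\Dper(\Omega)$ satisfies $Av=w$.
\end{lemma}

\begin{proof}
    Replacing $p$ by $4p$ if necessary, we may assume that $mp$ is even and at least $4$.
    Identify $v$ and $w$ with vectors in $\R^{mp}$, and write $z=\zeta(v,w)=\alpha+j\beta$ as in~\eqref{eq:split}.

    We first construct a path of matrices.
    Let $J_0$ be the complex structure on $\R^{mp}$ with diagonal blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.
    The vectors $J_0v$ and $v^\perp$ are orthogonal to $v$ and have equal norms.
    Rotating about $v$ in a three-dimensional subspace containing them gives a continuous path of orthogonal matrices $O_\tau$ with $O_0=I$, $O_1v=v$, and $O_1J_0v=v^\perp$.
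    The complex structures $J_\tau=O_\tau J_0O_\tau^\top$ then satisfy $J_1v=v^\perp$.

    If $m$ is even, set
    \begin{align}
        K=\{z,\bar z\},\qquad M(\tau)=\alpha I+\beta J_\tau. \label{eq:evenpath}
    \end{align}
    If $m$ is odd, choose $c_0\in\R$ with $K:=\hconv\{z,c_0\}\subset\Omega$.
    Let $z_\tau$ run along the geodesic from $z_0=c_0$ to $z_1=z$, and set
    \begin{align*}
        M(\tau)=\Re(z_\tau)I+\Im(z_\tau)J_1.
    \end{align*}
    In both cases, $M(1)v=w$ and $M(0)=I_p\otimes D$ for some $D\in\R^{m\times m}$.
    Moreover, for every real $c$, all singular values of $M(\tau)-cI$ lie in $[r_c,R_c]$.
    Fix $\mathcal{C}$ and $\varepsilon$ as in~\eqref{eq:annuli}.

    Next, we map the unit disk close to this path.
    Consider the classical polynomials
    \begin{align}
        x_n(\lambda)=\frac{1}{H_n}\sum_{i=1}^n\frac{\lambda^i}{i},\qquad H_n=\sum_{i=1}^n\frac1i. \label{eq:xn}
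    \end{align}
    They satisfy $x_n(0)=0$, $x_n(1)=1$, and
    \begin{align}
        \dist(x_n(\lambda),[0,1])\le 5/H_n,\qquad|\lambda|\le1. \label{eq:thin}
    \end{align}
    To see this, let $\lambda=e^{j\theta}$ with $0<|\theta|\le\pi$, and let $k=\min\{n,\lfloor1/|\theta|\rfloor\}$.
    Then $|\sum_{i\le k}(\lambda^i-1)/i|\le k|\theta|\le1$.
    If $k<n$, summation by parts gives
    \begin{align*}
        \Big|\sum_{k<i\le n}\frac{\lambda^i}{i}\Big|\le\frac{\pi}{(k+1)|\theta|}\le\pi.
    \end{align*}
    This proves~\eqref{eq:thin} on the unit circle.
    The Poisson formula extends it to the disk, because the distance to $[0,1]$ is a convex function.

    By the Weierstrass theorem, there is a real matrix polynomial $\tilde M$ that is within $\varepsilon/4$ of $M$ on $[0,1]$ and equals $M$ at both endpoints.
    Define
    \begin{align*}
        F(\lambda)=\tilde M(x_n(\lambda))=\sum_iF_i\lambda^i.
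    \end{align*}
    Then $F(0)=M(0)$ and $F(1)=M(1)$.
    By~\eqref{eq:thin}, for large $n$, every $F(\lambda)$ with $|\lambda|\le1$ is within $\varepsilon/2$ of some $M(\tau)$.
    Hence, on the closed disk, the singular values of $F(\lambda)-cI$ lie in $[r_c-\varepsilon/2,R_c+\varepsilon/2]$.

    Finally, we use lifting~\cite{kpt}.
    Split an input into consecutive blocks $\xi_k\in\R^{mp}$, and let $A$ produce the output blocks $\sum_iF_i\xi_{k-i}$.
    This operator is $p$-periodic, has finite memory, and acts as $F(1)$ on $p$-periodic sequences.
    Thus, $Av=w$.
    It is causal because $F_0=I_p\otimes D$.
    For $c\in\mathcal{C}$, Parseval's identity gives
    \begin{equation}
    \begin{aligned}
        \|A-cI\|&\le R_c+\varepsilon/2,\\
        \|(A-cI)^{-1}\|&\le(r_c-\varepsilon/2)^{-1}\quad\text{if }r_c>0,
    \end{aligned}\label{eq:hard}
    \end{equation}
    on both one-sided and two-sided sequences.
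    The inverse in~\eqref{eq:hard} is causal, since $(F-cI)^{-1}$ is analytic on the closed disk and block diagonal at $0$.
    By~\eqref{eq:shift}, $\SRG(A)$ lies in the compact set in~\eqref{eq:annuli}.
\end{proof}

The next lemma removes the time variation.
The operator it constructs reads the phase of the period from a large clock signal in its input, and it switches off gradually as the input moves away from that signal.

\begin{lemma}\label{lem:ti}
    Under the assumptions of Lemma~\ref{lem:linear}, there are $\Delta\in\Dti(\Omega)$ and a periodic sequence $\kappa$ such that $\Delta(\kappa+v)-\Delta(\kappa)=w$.
\end{lemma}

\begin{proof}
    Keep the notation of the previous proof.
    Let $A(t,s)$ be the $m\times m$ entries of $A$, and choose $N\ge p$ such that $A$ has memory $N$.
    Note that $A(t,t)=D$.
    Choose $\eta>0$ with
    \begin{align}
        \eta\,\|A\|\,pN^2\sqrt{2N+1}\le\varepsilon/2. \label{eq:eta}
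    \end{align}
    Let $d_0=\sqrt{N+1}\max_t|v_t|$.
    Since $1/x$ is not integrable at infinity, there are $d_1>d_0$ and a $C^1$ function $\varphi:[0,\infty)\to[0,1]$ such that $\varphi=1$ on $[0,d_0]$, $\varphi=0$ on $[d_1,\infty)$, and $|x\varphi'(x)|\le\eta$.
    Let $\kappa_t$ be a fixed vector of norm $2d_1$ when $p$ divides $t$, and zero otherwise.

    For a two-sided input $\xi$ and $a\in\{0,\dots,p-1\}$, define
    \begin{align*}
        e^a_t=\xi_t-\kappa_{t-a},\qquad
        d^a_t=\Big(\sum_{s=t-N}^t|e^a_s|^2\Big)^{1/2},
    \end{align*}
    the gates $\chi^a_t=\varphi(d^a_t)$, and $A^a(t,s)=A(t-a,s-a)$.
    Set
    \begin{align}
        (\Delta\xi)_t=D\xi_t+\sum_{a}\sum_{s=t-N}^{t-1}\chi^a_{s+1}\cdots\chi^a_t\,A^a(t,s)\,e^a_s. \label{eq:Delta}
    \end{align}
    This is a $C^1$ function of $\xi_{t-2N},\dots,\xi_t$.
    It defines a time-invariant map, since a shift permutes the indices $a$.
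    If $\xi=0$, all gates vanish, so $\Delta0=0$.
    One-sided inputs are extended by zero.

    Gates with different indices exclude each other:
    \begin{align}
        \chi^a_t\chi^b_{t'}\neq0,\ |t-t'|\le1\quad\Longrightarrow\quad a=b. \label{eq:exclusive}
    \end{align}
    Indeed, the two windows share a time $s$ congruent to $a$ modulo $p$.
    At this time, $|e^a_s|<d_1$ and $|e^b_s|<d_1$, whereas $|e^a_s-e^b_s|=2d_1$ if $a\ne b$.
    For $\xi=\kappa$ and for $\xi=\kappa+v$, we have $\chi^0\equiv1$, so all other gates vanish.
    Therefore, $\Delta(\kappa+v)-\Delta(\kappa)=Av=w$.

    It remains to bound the SRG.
    Let $\Delta_T:\R^{mT}\to\R^{mT}$ be the restriction of $\Delta$ to the horizon $[0,T)$.
    Write its Jacobian at any point as $Z+E$, where $Z$ is obtained by holding the gates fixed.

    Cut $[0,T)$ immediately before each time at which all gates vanish.
    Then $Z$ is block diagonal with respect to the resulting intervals.
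    By~\eqref{eq:exclusive}, each block is obtained from a single $A^a$ in two steps: compress $A^a$ to the interval, and multiply entry $(t,s)$ by the positive number $\chi^a_{s+1}\cdots\chi^a_t$.
    On causal operators, compression to an interval is linear, preserves products and the identity, and does not increase norms.
    The second step is a diagonal similarity, so it also preserves products and the identity.
    It does not increase norms either.
    Indeed, on lower triangular matrices it is the composition over $k$ of the maps
    \begin{align*}
        X\mapsto\chi^a_kX+(1-\chi^a_k)\big(\Lambda X\Lambda+(I-\Lambda)X(I-\Lambda)\big),
    \end{align*}
    where $\Lambda$ projects onto the times before $k$.
    Because the inverses in~\eqref{eq:hard} are causal, it follows that $Z$ satisfies~\eqref{eq:hard}.

    Row $t$ of $E$ is a sum of at most $pN^2$ terms, each obtained by differentiating one gate $\chi^a_k$ with $s<k\le t$ in~\eqref{eq:Delta}.
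    Here $|e^a_s|\le d^a_k$, and $d^a_k$ is $1$-Lipschitz in the input.
    Each term is therefore bounded by $\eta\|A\|$ times the norm of the input variation on $[t-2N,t]$.
    By~\eqref{eq:eta}, $\|E\|\le\varepsilon/2$.

    Thus, for $c\in\mathcal{C}$, the singular values of the Jacobian of $\Delta_T-cI$ lie in $[r_c-\varepsilon,R_c+\varepsilon]$ at every point.
    If $r_c>0$, Hadamard's theorem~\cite{ortega} applies: a $C^1$ self-map of a Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism.
    The mean value inequality for $\Delta_T-cI$ and for its inverse now gives
    \begin{align*}
        r_c-\varepsilon\le\frac{\|\Delta_T\xi-\Delta_T\xi'-c(\xi-\xi')\|}{\|\xi-\xi'\|}\le R_c+\varepsilon.
    \end{align*}
    The lower bound is trivial if $r_c=0$.
    Letting $T\to\infty$ shows that $\Delta$ is a system whose SRG lies in the compact set in~\eqref{eq:annuli}.
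\end{proof}

\subsection{Periodic Responses of the Plant}
A plant extends to bounded two-sided inputs: set the input to zero before time $-n$ and let $n\to\infty$.
By~\eqref{eq:fading}, the outputs converge at each time.
The extension commutes with shifts and satisfies~\eqref{eq:fading} with the sum taken over all $k\ge0$.
In particular, it preserves $p$-periodicity.

The \emph{Gram matrix} of a pair of inputs is
\begin{align*}
    \sum_t\begin{bmatrix}\delta y_t\\ \delta u_t\end{bmatrix}\begin{bmatrix}\delta y_t\\ \delta u_t\end{bmatrix}^\top,
\end{align*}
where the sum runs over one period for periodic inputs.
For a $p$-periodic sequence $u$, let $[u]_n\in\ell_2^+$ be its truncation to $[0,np)$.
Part (a) below uses the shifting argument of~\cite{megretskitreil}.

\begin{lemma}\label{lem:periodic}
    Let $P$ be a plant.
    \begin{enumerate}
        \item[(a)] Every finite sum of Gram matrices of pairs in $\ell_2^+$ is a limit of Gram matrices of periodic pairs.
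        \item[(b)] If $u$ is periodic, then $\|P[u]_n-[Pu]_n\|=o(\sqrt n)$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    (a) Since $P$ is Lipschitz, we may assume that the $q$ given pairs are supported in $[0,n)$ and bounded by $b$.
    For $h>n$, place them at times $0,h,\dots,(q-1)h$, and repeat with period $qh$.
    Consider a slot, and let $t\in[0,h)$ be the time since its start.
    The periodic response differs from the response to the input of that slot alone by at most
    \begin{align*}
        b\sum_{i\ge1}\sum_{0\le s<n}g_{t+ih-s}.
    \end{align*}
    These errors are bounded, and their sum over $t$ is at most $bn\sum_{k>h-n}g_k$.
    They therefore tend to zero in $\ell_2$ as $h\to\infty$, which proves (a).

    (b) Let $|u_t|\le b$.
    The error at time $t$ is at most $b\sum g_k$, where the sum is over those $k$ for which exactly one of $t$ and $t-k$ lies in $[0,np)$.
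    The errors are bounded, and their sum is at most $2b\sum_kg_k\min\{k,np\}=o(n)$.
\end{proof}

\subsection{Continuation and Parity}
The next lemma is the known sufficiency argument~\cite{chaffey,homotopy,softhard}, in the two-input form needed here.

\begin{lemma}\label{lem:homotopy}
    Let $P$ and $\Delta$ be systems, and let $\mathcal{L}_\tau$ describe the loop of $P$ and $\tau\Delta$.
    \begin{enumerate}
        \item[(a)] Suppose that $\Lip(\mathcal{L}_\tau^{-1})\le C$ for each $\tau\in[0,1]$ at which the loop is stable. Then it is stable for all $\tau\in[0,1]$.
        \item[(b)] Suppose that $\dist(\tau\SRG(\Delta),\mathcal{S}_P)\ge d>0$ for all $\tau\in[0,1]$ and that $\Lip(\Delta)\le\ell$. Then (a) applies with $C$ depending only on $d$ and $\ell$, and $\gamma(P,\Delta)\le1/d$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    (a) The loop is stable at $\tau=0$.
    If it is stable at $\tau$, then $\mathcal{L}_{\tau'}(u,v)=(r_1,r_2)$ is equivalent to
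    \begin{align*}
        (u,v)=\mathcal{L}_\tau^{-1}\big(r_1+(\tau'-\tau)\Delta v,\ r_2\big).
    \end{align*}
    The right side is a causal contraction when $|\tau'-\tau|\,C\Lip(\Delta)<1$.
    Stability therefore propagates in steps of fixed length.

    (b) For two pairs $(u,v)$ and $(u',v')$, put $w=\tau\Delta(v'+\delta y)-\tau\Delta(v')$.
    Since $v=v'+\delta y+\delta r_2$,
    \begin{align}
        \|\delta u-w\|\le\|\delta r_1\|+\ell\|\delta r_2\|. \label{eq:residual}
    \end{align}
    By~\eqref{eq:lip}, $d\|\delta y\|\le\|\delta u-w\|$.
    Together with $\|\delta v\|\le\|\delta y\|+\|\delta r_2\|$ and $\|\delta u\|\le\|\delta r_1\|+\ell\|\delta v\|$, this gives both claims.
\end{proof}

\begin{lemma}\label{lem:odd}
    Let $m$ be odd and let $A$ be a linear system.
    There is a real $c$ such that $\hconv\{z,c\}\subseteq\cl\SRG(A)$ for every $z\in\SRG(A)$.
\end{lemma}

\begin{proof}
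    Since $\cl\SRG(A)$ is compact and h-convex, it suffices to show that it meets $\R$.
    Suppose that it does not.
    By~\eqref{eq:shift}, there is a $d>0$ with $\|(A-cI)v\|\ge d\|v\|$ for all real $c$ and all $v$.
    For large $|c|$, the operator $A-cI$ has a causal inverse.
    The Neumann series, applied in steps of length $d/2$, extends this to every real $c$.
    Hence, $A(0,0)-cI$ is invertible for every real $c$.
    This is impossible, because a real matrix of odd order has a real eigenvalue.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
    We first prove necessity and the lower bound in~\eqref{eq:gain}.
    By Lemma~\ref{lem:periodic}(a), each point in the upper half of $\mathcal{S}_P$ is a limit of points $s=\zeta(\delta y,\delta u)$ generated by periodic pairs $u,u'$.
    Fix such a pair, and write
    \begin{align*}
        \delta u=\Re(s)\,\delta y+\Im(s)\,\delta y^\perp.
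    \end{align*}
    For $z\in\Omega_m$ with $\Im(z)\ge0$, define
    \begin{align*}
        w=\Re(z)\,\delta y+\Im(z)\,\delta y^\perp.
    \end{align*}
    Then $\zeta(\delta y,w)=z$ and $\|\delta u-w\|=|s-z|\,\|\delta y\|$.
    Lemmas~\ref{lem:linear} and~\ref{lem:ti} provide $\Delta$ in either $\Dper(\Omega)$ or $\Dti(\Omega)$, and a periodic $\kappa$, with $\Delta(\kappa+\delta y)-\Delta(\kappa)=w$.
    In the linear case, $\kappa=0$.

    Evaluate $\mathcal{L}$ at $([u]_n,[\kappa+\delta y]_n)$ and at $([u']_n,[\kappa]_n)$.
    The two components of the difference of these arguments have norms $\sqrt n\|\delta u\|$ and $\sqrt n\|\delta y\|$.
    By the finite memory of $\Delta$ and Lemma~\ref{lem:periodic}(b), the difference of the values satisfies
    \begin{equation}
    \begin{aligned}
        \|\delta r_1\|&=\sqrt n\,\|\delta u-w\|+O(1),\\
        \|\delta r_2\|&=o(\sqrt n).
    \end{aligned}\label{eq:test}
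    \end{equation}
    If the loop is stable, then
    \begin{align*}
        \sqrt n\|\delta y\|\le\gamma(P,\Delta)\|\delta r_1\|+\Lip(\mathcal{L}^{-1})\|\delta r_2\|.
    \end{align*}
    Letting $n\to\infty$ gives
    \begin{align}
        1\le\gamma(P,\Delta)\,|s-z|. \label{eq:lower}
    \end{align}
    If (i) fails, we may take $z=s$, because $\Omega_m$ is open.
    Then~\eqref{eq:lower} is false and the loop is not stable.
    Thus, each of (iii) and (iv) implies (i), and clearly (ii) implies both of them.
    If the loops are stable, optimizing~\eqref{eq:lower} over $s$ and $z$ gives the lower bound in~\eqref{eq:gain}.
    Star-shapedness has not been used.

    We now assume (i) and prove (ii) and the upper bound.
    Let $\Delta\in\Dall(\Omega)$ and $K=\cl\SRG(\Delta)$.
    Set $K'=K$ if $m$ is even, and
    \begin{align*}
        K'=\{z:\hconv\{z,c\}\subseteq K\text{ for some }c\in\R\}
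    \end{align*}
    if $m$ is odd.
    Then $\bigcup_{0\le\tau\le1}\tau K'$ is a compact subset of $\Omega_m\cup\{0\}\subseteq\cl\Omega_m$.
    Its distance $d$ from $\mathcal{S}_P$ is positive and at least $\dist(\mathcal{S}_P,\Omega_m)$.
    If $m$ is even, Lemma~\ref{lem:homotopy}(b) completes the proof.

    Let $m$ be odd.
    Suppose that $\Delta$ and $P$ have G\^ateaux derivatives $A$ at $v$ and $B$ at $u$, respectively.
    These are linear systems with $\SRG(A)\subseteq K$ and $\mathcal{S}_B\subseteq\mathcal{S}_P$.
    Lemma~\ref{lem:odd} gives $\SRG(A)\subseteq K'$.
    By Lemma~\ref{lem:homotopy}(b),
    \begin{align}
        \begin{bmatrix}I&-\tau A\\-B&I\end{bmatrix} \label{eq:linloop}
    \end{align}
    has a causal inverse of norm at most $C$, with $C$ independent of $u$, $v$, and $\tau\in[0,1]$.
    Moreover, $\gamma(B,A)\le1/d$.

    A Lipschitz map between separable Hilbert spaces is G\^ateaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure~\cite{phelps}.
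    Take a Gaussian measure with independent coordinates and positive summable variances.
    By Fubini's theorem, Lebesgue-almost every point of $\R^{2mT}$ is the initial segment of a pair $(u,v)$ at which both derivatives exist.
    At such a point, the restriction of $\mathcal{L}_\tau$ to $[0,T)$ is differentiable, and its Jacobian is the corresponding restriction of~\eqref{eq:linloop}.

    Suppose that the loop is stable at $\tau$.
    The restriction of $\mathcal{L}_\tau$ is then a bi-Lipschitz homeomorphism of $\R^{2mT}$, so it preserves null sets.
    Its inverse is Lipschitz and has a Jacobian of norm at most $C$ almost everywhere.
    Hence, this inverse is $C$-Lipschitz for every $T$, and $\Lip(\mathcal{L}_\tau^{-1})\le C$.
    Lemma~\ref{lem:homotopy}(a) proves (ii).
    At $\tau=1$, the partial Jacobian of $v$ with respect to $r_1$ has norm at most $1/d$ almost everywhere on each horizon.
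    Mollifying and passing to the limit gives $\gamma(P,\Delta)\le1/d$.
\end{proof}

\begin{remark}
    The time-invariant operator of Lemma~\ref{lem:ti} receives its clock through $r_2$, and the instability it causes is incremental.
    No converse for non-incremental stability over $\Dti(\Omega)$ is claimed.
    The periodic operator of Lemma~\ref{lem:linear} is linear, so $r_2$ can be absorbed into $r_1$, and the incremental gain is already infinite with $r_2=0$.
\end{remark}

\begin{remark}
    The theorem also covers an unstable $P$ if $P_c=P(I-cP)^{-1}$ is a plant for some real $c$.
    Substituting $u-cPu$ for $u$ turns the loop into that of $P_c$ and $\Delta-cI$.
    The theorem then applies whenever $\Omega-c$ is star-shaped.
\end{remark}

\begin{corollary}\label{cor:lti}
    Let $G\neq0$ be the transfer matrix of a real, square, Schur-stable state-space system, and let $\Omega$ be as in Theorem~\ref{thm:main}.
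    The loop is stable for all $\Delta\in\Dall(\Omega)$ if and only if
    \begin{align}
        \frac1z\notin\hconv\bigcup_{\theta\in[0,2\pi)}\SRG\big(G(e^{j\theta})\big) \label{eq:hull}
    \end{align}
    for every nonzero $z\in\Omega_m$.
    Otherwise, for some $\Delta\in\Dper(\Omega)$, the unforced loop has an exponentially growing two-sided solution.
\end{corollary}

\begin{proof}
    By~\cite[Theorem~1 and Remark~2]{shi}, the hull in~\eqref{eq:hull} is the SRG closure of the system for complex inputs.
    The triple~\eqref{eq:gram} of a complex input is the sum of the triples of its real and imaginary parts.
    Since the real SRG is h-convex, the real and complex SRGs coincide.
    The equivalence now follows from Theorem~\ref{thm:main}.

    Suppose that~\eqref{eq:hull} fails, and let $\hat G(\lambda)$ be the lifted transfer matrix of the plant.
    The construction above gives $F$ and $\xi\neq0$ with $F(1)\hat G(1)\xi=\xi$.
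    For $\lambda_0<1$ close to $1$, there is a real matrix $E$ with $\|E\|\le\varepsilon/2$ and
    \begin{align*}
        (F(\lambda_0)+\lambda_0E)\,\hat G(\lambda_0)\,\xi=\xi.
    \end{align*}
    The polynomial $F(\lambda)+\lambda E$ still defines a member of $\Dper(\Omega)$.
    The input blocks $\lambda_0^{-k}\xi$, $k\in\mathbb{Z}$, give the required solution.
\end{proof}

\section{Structured Uncertainty and Continuous Time}\label{sec:ext}

\subsection{Block-Diagonal Uncertainty}
Split the channels into $q$ groups, and let $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_q)$.
In this subsection, the subscript $i$ denotes a group.
Let $K_1,\dots,K_q$ be nonempty, compact, star-shaped, h-convex sets, and let $K_i^\varepsilon$ be the open $\varepsilon$-neighborhood of $K_i$.
For example, $K_i$ may be a half-disk, which imposes passivity and a gain bound together.

\begin{theorem}\label{thm:blocks}
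    For a plant $P$ and sets $K_i$ as above, the following statements are equivalent.
    \begin{enumerate}
        \item[(i)] There are $\varepsilon,C>0$ such that the loop is stable and $\Lip(\mathcal{L}^{-1})\le C$ whenever $\Delta_i\in\Dall(K_i^\varepsilon)$ for all $i$.
        \item[(ii)] There are $\pi_i\in\R^3$ such that $\pi_i\cdot(1,\Re(z),|z|^2)\ge0$ on $K_i$ and, for all $u,u'\in\ell_2^+$,
        \begin{align}
            \sum_{i=1}^q\pi_i\cdot\Gamma(\delta y_i,\delta u_i)\le-\|\delta u\|^2. \label{eq:multiplier}
        \end{align}
    \end{enumerate}
    The equivalence also holds with $\Dper$ or $\Dti$ in place of $\Dall$.
\end{theorem}

\begin{proof}
    Assume (ii), let $\varepsilon\le1$, and define $w$ as in~\eqref{eq:residual}.
    The constants $c_1$ and $c_2$ below depend only on $\Lip(P)$, the $K_i$, and the $\pi_i$.
    Both $\|\delta y\|$ and $\|w\|$ are bounded by constant multiples of $\|\delta u\|$.
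    Since $\SRG(\tau\Delta_i)\subset K_i^\varepsilon$, \eqref{eq:gram} gives
    \begin{align*}
        \sum_i\pi_i\cdot\Gamma(\delta y_i,w_i)\ge-c_1\varepsilon\|\delta u\|^2.
    \end{align*}
    The left side differs from that of~\eqref{eq:multiplier} by at most $c_2\|\delta u-w\|\,\|\delta u\|$.
    Hence, $(1-c_1\varepsilon)\|\delta u\|\le c_2\|\delta u-w\|$.
    For small $\varepsilon$, this bound, \eqref{eq:residual}, and Lemma~\ref{lem:homotopy}(a) prove (i).

    Conversely, let $\mathcal{G}\subset\R^{3q}$ be the closed convex hull of the tuples $(\Gamma(\delta y_i,\delta u_i))_i/\|\delta u\|^2$.
    It is compact.
    If it misses the closed convex cone $\prod_i\cone(K_i)$, strict separation gives (ii).

    Suppose instead that the two sets share a point $(\Gamma_i^*)_i$.
    Listing each pair a suitable integer number of times and applying Lemma~\ref{lem:periodic}(a), we obtain periodic pairs whose normalized tuples converge to this point.
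    Fix $\varepsilon>0$.
    If $\Gamma_i^*\ne0$, then $\zeta(\delta y_i,\delta u_i)$ converges to some $z_i\in K_i$.
    Since $\hconv\{z_i,0\}\subseteq K_i$, these points eventually lie in the causal part of $K_i^\varepsilon$.
    Lemma~\ref{lem:linear} or~\ref{lem:ti} then gives $\Delta_i$ that maps the increment $\delta y_i$ to $w_i=\delta u_i$.
    If $\Gamma_i^*=0$, take $\Delta_i=0$ and $w_i=0$, and note that $\|\delta u_i\|/\|\delta u\|\to0$.
    Thus, $\|\delta u-w\|/\|\delta u\|\to0$.
    By~\eqref{eq:test}, no bound $C$ is valid, even over $\Dper$ or $\Dti$.
\end{proof}

For an LTI plant, \eqref{eq:multiplier} is a frequency-domain inequality that is affine in $3q$ real unknowns.
If, in addition, the $K_i$ are disks centered at the origin, it is the scaled small-gain condition of~\cite{shamma,megretski}.

\subsection{Continuous Time}
Replace $\ell_2^+$ by $L_2([0,\infty);\R^m)$, and replace~\eqref{eq:fading} by
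\begin{align*}
    |\delta y(t)|\le g_0|\delta u(t)|+\int_0^tg(s)\,|\delta u(t-s)|\,ds
\end{align*}
almost everywhere, with $g\ge0$ integrable.
Time-invariant systems commute with all right shifts, and periodic systems with some shift of positive length.
The other definitions are unchanged.

\begin{theorem}\label{thm:ct}
    Let $P$ be a continuous-time plant with any number of channels, and let $\Omega$ be a star-shaped region.
    Stability for all $\Delta\in\Dall(\Omega)$, stability for all $\Delta\in\Dper(\Omega)$, and $\mathcal{S}_P\cap\Omega=\emptyset$ are equivalent.
    If they hold, the supremum of $\gamma(P,\Delta)$ over either class is $1/\dist(\mathcal{S}_P,\Omega)$.
\end{theorem}

The parity condition disappears because of the following lemma.
It rests on a real form of Andersen's theorem~\cite{andersen} that continuous nests are approximately unitarily equivalent, and the proof adapts the absorption argument for that theorem; see~\cite{davidson}.
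We give the details because the published statements concern complex spaces.

\begin{lemma}\label{lem:nest}
    For every $m$, $p$, and $\epsilon>0$, the real space $\mathcal{H}=L_2([0,p);\R^m)$ carries a complex structure $J_0$ and a causal linear operator $J$ with $\|J-J_0\|\le\epsilon$.
\end{lemma}

\begin{proof}
    Let $\Lambda_t$ be truncation to $[0,t)$ on $\mathcal{H}$.
    A superscript $(\infty)$ denotes a countable direct sum of copies.
    Put $\mathcal{K}=\mathcal{H}^{(\infty)}$ and $Q_t=\Lambda_t^{(\infty)}$, and fix $\eta>0$.
    We first construct an isometry $V:\mathcal{K}\to\mathcal{H}$ with
    \begin{align}
        \|\Lambda_tV-VQ_t\|\le6\eta,\qquad0\le t\le p. \label{eq:intertwine}
    \end{align}

    The map $t\mapsto Q_tx$ is continuous for each $x$.
    By compactness, there are finite-rank orthogonal projections $X_k$, increasing strongly to $I$, such that
    \begin{align*}
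        \|(I-X_{k+1})Q_tX_k\|\le\eta2^{-k}
    \end{align*}
    for all $t$ and all $k\ge1$.
    Set $X_k=0$ for $k\le0$ and $D_k=X_k-X_{k-1}$.
    Then $Q_t$ is within $2\eta$ of its tridiagonal part $Q'_t=\sum_{|i-k|\le1}D_iQ_tD_k$.

    For each $k\ge1$ in turn, partition $[0,p)$ into finitely many intervals so short that the restriction of a unit vector in the range of $X_k$ to any one of them has norm at most $\eta2^{-k-1}$.
    For each interval, these restrictions span a finite-dimensional space.
    Map it isometrically into the functions in $\mathcal{H}$ that are supported on the same interval and orthogonal to the ranges of $V_1,\dots,V_{k-1}$.
    The sum of these maps, extended by zero, is a finite-rank partial isometry $V_k$.
    It is isometric on the range of $X_k$.
    Only the interval containing $t$ contributes to $\Lambda_tV_k-V_kQ_t$, so
    \begin{align*}
        \|(\Lambda_tV_k-V_kQ_t)X_k\|\le\eta2^{-k}.
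    \end{align*}

    Choose an integer $n\ge8/\eta^2$, and let $E_k=(X_k-X_{k-n})/\sqrt n$.
    Since $\sum_kE_k^2=I$, the operator $V=\sum_kV_kE_k$ is an isometry.
    With $[\cdot,\cdot]$ denoting the commutator,
    \begin{align*}
        \Lambda_tV-VQ_t=\sum_k(\Lambda_tV_k-V_kQ_t)E_k+\sum_kV_k[Q_t,E_k].
    \end{align*}
    The first sum has norm at most $\eta$.
    The terms of the second have orthogonal ranges, so replacing $Q_t$ by $Q_t'$ changes it by at most $4\eta$.
    Furthermore,
    \begin{align*}
        [Q'_t,X_k]=D_{k+1}Q_tD_k-D_kQ_tD_{k+1},
    \end{align*}
    which gives $\sum_k\|[Q'_t,X_k]x\|^2\le2\|x\|^2$.
    Therefore, $\sum_k\|[Q'_t,E_k]x\|^2\le(8/n)\|x\|^2\le\eta^2\|x\|^2$.
    This proves~\eqref{eq:intertwine}.

    Let $Y_t$ be the compression of $\Lambda_t$ to the orthogonal complement of the range of $V$.
    Write $\approx$ when one orthogonal map carries one family of operators to within $12\eta$ of another for all $t$, and write $\cong$ when there is no error.
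    By~\eqref{eq:intertwine}, $\Lambda\approx Q\oplus Y$.
    Hence,
    \begin{align*}
        Q=\Lambda^{(\infty)}&\approx Q^{(\infty)}\oplus Y^{(\infty)}\cong Q^{(\infty)}\oplus Y^{(\infty)}\oplus Y\\
        &\approx Q\oplus Y\approx\Lambda.
    \end{align*}
    Pairing the copies of $\mathcal{H}$ gives a complex structure on $\mathcal{K}$ that commutes with every $Q_t$.
    Its image $J_0$ on $\mathcal{H}$ satisfies $\|[J_0,\Lambda_t]\|\le72\eta$.
    Arveson's formula~\cite{arveson} states that, on the complexification, the distance from $J_0$ to the causal operators is $\sup_t\|\Lambda_tJ_0(I-\Lambda_t)\|$.
    This is at most $72\eta$.
    The real part of a causal approximant is causal and no farther from $J_0$.
    Taking $\eta<\epsilon/72$ completes the proof.
\end{proof}

\begin{proof}
    We now prove Theorem~\ref{thm:ct}.
    Lemma~\ref{lem:homotopy} and its proof hold unchanged.
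    They give sufficiency and the upper bound on the gain, as for even $m$ in Theorem~\ref{thm:main}.
    Lemma~\ref{lem:periodic} holds for bounded periodic inputs, with integrals in place of sums, because bounded inputs with compact support are dense in $L_2$.
    It remains to prove Lemma~\ref{lem:linear} with $\Omega$ in place of $\Omega_m$, after which~\eqref{eq:test} and~\eqref{eq:lower} follow as before.

    Replace $\R^{mp}$ by $\mathcal{H}$, and take $K=\{z,\bar z\}$ and $\varepsilon$ from~\eqref{eq:annuli}.
    Choose $J_0$ and $J$ from Lemma~\ref{lem:nest} with $\beta\|J-J_0\|\le\varepsilon/4$.
    Use the path~\eqref{eq:evenpath} and construct the operator polynomial $F$ as before.
    The polynomial
    \begin{align*}
        F(\lambda)+(1-\lambda)\beta(J-J_0)
    \end{align*}
    equals the causal operator $\alpha I+\beta J$ at $\lambda=0$ and equals $M(1)$ at $\lambda=1$.
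    On the closed disk, it stays within $\varepsilon$ of the path.
    It therefore defines a causal periodic operator with finite memory that maps $v$ to $w$.
    By Parseval's identity, the SRG of this operator lies in the set in~\eqref{eq:annuli}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Point Added by the Convex Hull}
Consider the scalar discrete-time plant and the region
\begin{align*}
    G(z)=\frac{z}{2z^2-1},\qquad\Omega=\{z:|\Re(z)|<\sigma,\ |z|<2\},
\end{align*}
where $0<\sigma\le1/2$.
Here $\Omega_1=\Omega$.
The inverse Nyquist locus is the ellipse $1/G(e^{j\theta})=\cos\theta+3j\sin\theta$, which misses $\Omega$.
By the Nyquist criterion, every stable rational LTI member of $\Dall(\Omega)$ gives a stable loop.

However, $G(\pm1)=\pm1$, so the hull in~\eqref{eq:hull} contains the unit circle.
Hence, $j\in\mathcal{S}_P\cap\Omega$, and robust stability fails for every $\sigma>0$.
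Explicitly, the plant maps the $2$-periodic input $(1,0)$ to $(0,1)$.
With $x_n$ from~\eqref{eq:xn}, the $2$-periodic operator defined by
\begin{align*}
    F(\lambda)=x_n(\lambda)\begin{bmatrix}0&1\\-1&0\end{bmatrix}
\end{align*}
maps $(0,1)$ back to $(1,0)$.
It has norm one, and by~\eqref{eq:thin} its symmetric part has norm at most $5/H_n$.
It belongs to $\Dper(\Omega)$ once $H_n>5/\sigma$, which is achieved with memory $e^{O(1/\sigma)}$.

For linear $\Delta$, exponentially long memory is unavoidable.
Let $\Delta\in\Dall(\Omega)$ be linear with memory $N$.
For a complex unit vector $\xi$, put $\xi^\theta_t=e^{j\theta t}\xi_t$ and $f(\theta)=\langle\xi^\theta,\Delta\xi^\theta\rangle$.
Then $f$ is a polynomial in $e^{-j\theta}$ of degree at most $N$, its constant term is real, and $|\Re(f)|\le\sigma$.
Up to sign, $\Im(f)$ is the convolution of $\Re(f)$ with the conjugate Dirichlet kernel, whose $L_1$ norm is $O(\log(N+2))$~\cite{zygmund}.
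Since the norm is at most twice the numerical radius, $\|\Delta\|\le C\sigma\log(N+2)$ for an absolute constant $C$.
The plant has norm one, so instability requires $N+2\ge e^{1/(C\sigma)}$.

The example also shows why regions are taken to be open.
The closed segment $[-2j,2j]$ meets $\mathcal{S}_P$.
A scalar system with SRG in this segment satisfies $\langle v,\Delta v'\rangle=-\langle\Delta v,v'\rangle$ for all $v,v'$.
It is therefore linear and skew-symmetric, and causality forces it to be zero.

\subsection{The Effect of Parity}
Let $P$ be the unit delay, so that $\mathcal{S}_P$ is the unit circle, and let
\begin{align*}
    \Omega=\{|z|<1/25\}\cup\{z\ne0:\pi/6<|\arg z|<\pi/3\}.
\end{align*}
This star-shaped region meets $\mathcal{S}_P$, so the usual SRG test fails.

We claim that $\Omega_1$ misses the unit circle.
Consider a geodesic that starts at a real $c$ with $|c|<1/25$ and reaches this circle.
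Either it is vertical, or it is an arc of a circle whose other real point $c'$ has $|c'|\ge1$.
In the second case,
\begin{align*}
    \Re(z)=c+\frac{|z|^2-c^2}{c+c'}
\end{align*}
along the arc.
In both cases, the geodesic contains a point with $|z|=1/5$ and $\Re(z)\le1/25+1/24<|z|/2$.
This point is not in $\Omega$, which proves the claim.

By Theorem~\ref{thm:main}, the loop with one channel is stable for every $\Delta\in\Dall(\Omega)$, including nonlinear and time-varying ones.
With two channels, the constant rotation by $\pi/4$ belongs to $\Dall(\Omega)$ and makes the loop unstable.
In continuous time, the scalar all-pass plant $(1-s)/(1+s)$ has the same set $\mathcal{S}_P$, and by Theorem~\ref{thm:ct} it is not robustly stable.

\section{Conclusions}\label{sec:concl}
For time-invariant plants with summable fading memory and open star-shaped uncertainty regions, SRG separation is necessary and sufficient for robust incremental stability, and the distance between the sets gives the exact worst-case gain.
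The one exception is discrete time with an odd number of channels, where the region must first be replaced by its causal part.
For LTI plants, the hyperbolic convex hull of the frequency-wise SRGs is therefore the correct set to test against time-varying or nonlinear uncertainty, although exploiting the points it adds can require very long memory.
Exact conditions for uncertainty with a prescribed memory remain open.

\end{document}
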